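# The sparsity threshold of the harmonic–needlet dictionary in spherical deconvolution

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G07, 42C40, 33C55

*Keywords:* Density deconvolution; Dictionary; Needlets; Uncertainty principle; Random eigenbasis; Oracle inequalities

**Abstract.** We study when a density on the sphere, observed through random rotations, can be split into a part that is sparse in spherical harmonics and a part that is sparse in needlets. At frequency $L$, the number of terms that can be separated has exact order $L^{2/3}$, the cube root of the dimension. The exponent depends on the basis chosen inside each space of harmonics, and its possible values form the interval $[3/5,6/5]$. A random basis attains $6/5$, which is beyond the square root of the dimension. No logarithm is lost in these thresholds. Below the threshold, a Lasso-type estimate recovers both parts with the ideal thresholding risk. Above it, no estimate does.

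## 1. Introduction

In spherical deconvolution, the data are
$$Z_i=\varepsilon_iX_i,\qquad i=1,\dots,N. \tag{1}$$
The $X_i\in\mathbb S^2$ have an unknown density $f$, the rotations $\varepsilon_i\in\mathbb{SO}(3)$ have a known density $f_\varepsilon$, and all these variables are independent. We wish to estimate the two terms of a decomposition $f=g+h$, where $g$ has few significant harmonic coefficients and $h$ has few significant needlet coefficients. For arrival directions of cosmic rays, one may think of global modes and local sources.

Healy, Hendriks and Kim [11] and Kim and Koo [15] estimated $f$ with spherical harmonics, and Kerkyacharian, Pham Ngoc and Picard [14] used needlets. Pham Ngoc and Rivoirard [21] then proposed a Lasso on a dictionary and proved an oracle inequality under a coherence assumption. Their experiments use the union of the two families, which they regard as sufficiently incoherent.

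This raises two questions. How many harmonics and needlets can be told apart? And since the space of harmonics of degree $l$ has many orthonormal bases, does the choice of basis matter?

For spikes and sines in dimension $d$, the classical answer to the first question is $\sqrt d$, see Donoho and Stark [9] and Donoho and Huo [6]. This suggests the answer $L$ for degrees of order $L$. Guarantees based on mutual coherence, which extend to redundant dictionaries [3], reach only $L^{1/2}$ here. Separation on the sphere has been carried out numerically by Abrial et al. [1], and Donoho and Kutyniok [8] analysed it for points and curves in the plane. On manifolds, Iosevich, Mayeli and Wyman [12] obtained uncertainty principles from Hilbert–Schmidt norms, a method that cannot pass $L$ in our setting. Iosevich and Park [13] used $\mathbb L_q$ bounds for a single spectral cluster. To our knowledge, neither question has been answered before.

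We find the following orders.

| Basis of harmonics | Separable terms at frequency $L$ |
|---|---|
| Worst possible | $L^{3/5}$ |
| Classical, $(Y^l_m)$ | $L^{2/3}$ |
| Best possible, attained by a random basis | $L^{6/5}$ |

Section 2 describes the dictionary and the estimate. Section 3 gives the thresholds and their statistical consequences. All proofs are in the Appendix.

## 2. Lasso-type estimates of the two components

### 2.1. Preliminaries about harmonics and needlets

Functions are real unless stated otherwise, $dx$ is the surface measure, and $d(x,y)$ is the geodesic distance. The symbol $\|\cdot\|$ denotes the $\mathbb L_2$, Euclidean or operator norm. We write $\lesssim$ and $\asymp$ for inequalities up to constants, and we always set $L=2^j$.

Let $\mathcal H_l$ be the space of harmonics of degree $l$. Its projector $\Pi_l$ has kernel $\Pi_l(x,y)=(2l+1)P_l(x\cdot y)/(4\pi)$. An *eigenbasis* $e=(e_{lm})$ consists of an orthonormal basis of each $\mathcal H_l$.

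- The *classical* basis consists of $Y^l_0$, $\sqrt2\,\Re Y^l_m$ and $\sqrt2\,\Im Y^l_m$, $1\le m\le l$.
- A *Haar* basis is obtained by choosing the bases of the $\mathcal H_l$ independently and uniformly, as in Zelditch [23].

We use two known estimates. Sogge [22] proved that
$$\|g\|_{\mathbb L_6}\lesssim (1+l)^{1/6}\|g\|,\qquad g\in\mathcal H_l. \tag{2}$$
With $\alpha=(1-m^2/(l+\frac12)^2)^{1/2}$, the pointwise bounds of Casarino, Ciatti and Martini [5, Sections 1 and 3] give
$$|Y^l_m(x)|^2\lesssim\begin{cases}(1+l)^{1/2}&\text{if } |m|\ge (l+\frac12)/2,\\ |x_3^2-\alpha^2|^{-1/2}&\text{otherwise.}\end{cases} \tag{3}$$

We next recall the needlets of Narcowich, Petrushev and Ward [19,20]. Fix a smooth $\chi\ge0$ supported in $[1/2,2]$, with $\sum_{j\ge0}\chi^2(t/2^j)=1$ for $t\ge1$. Let $\mathcal X_j$ be a $c/L$-separated set carrying a cubature exact to degree $4L$, with weights $\omega_{j\zeta}\asymp L^{-2}$. Put
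$$\psi_{j\zeta}=\sqrt{\omega_{j\zeta}}\sum_l\chi(l/L)\Pi_l(\cdot,\zeta),\qquad \Psi_jv=\sum_{\zeta\in\mathcal X_j}v_\zeta\psi_{j\zeta}.$$
These functions have degrees in $I_j=\{l:L/2<l<2L\}$ and norms of order one. Exactness gives
$$\|\Psi_j^*g\|^2=\sum_l\chi^2(l/L)\|\Pi_lg\|^2, \tag{4}$$
so the needlets form a Parseval frame of the functions of mean zero. For each $\phi\in C_c^\infty(0,\infty)$ and each $n$,
$$\Big|\sum_l\phi(l/L)\Pi_l(x,y)\Big|\le \frac{C_{\phi,n}L^2}{(1+Ld(x,y))^{n}},\qquad \sum_{\zeta\in\mathcal X_j}(1+Ld(x,\zeta))^{-3}\lesssim1. \tag{5}$$
The first bound is the localization theorem of [19], and the second follows from separation. Our constants may depend on the needlet system.

### 2.2. The estimate

For a normalized dictionary with Gram matrix $G$, let $\xi_{\min}(s)$ be the smallest eigenvalue of a principal submatrix of size at most $s$. Let $\theta_{s,s'}$ be the largest norm of a submatrix with at most $s$ rows and $s'$ columns, indexed by disjoint sets. The oracle inequality of [21] assumes that $\xi_{\min}(2s)>\theta_{s,2s}$. The redundancy of needlets makes this assumption very restrictive.

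**Proposition 1.** *There is a constant $s_0$ such that, if a dictionary contains all normalized needlets of some level $j\ge3$, then $\xi_{\min}(2s)<\theta_{s,2s}$ for all $s\ge s_0$.*

We therefore modify the criterion. Fix $2\le j_0<J$. Our dictionary $(\varphi_k)_{k\le K}$ consists of the $e_{lm}$ with $l<2^{J+1}$ and the $\psi_{j\zeta}$ with $j_0\le j\le J$. A harmonic has *level* $j$ if $2^j\le l<2^{j+1}$, and the constant has level $0$. Let $\Gamma$ be the Gram matrix with its harmonic–harmonic and needlet–needlet blocks set to zero. By (4), $\|\Gamma\|\le1$.

A *decomposition* of $f\in\mathbb L_2$ is a pair $(g,h)$ such that $f=g+h$ and $h$ has degrees in $[2^{j_0},2^J]$. Its coefficients are $\lambda_k=\langle g,\varphi_k\rangle$ for harmonics and $\lambda_k=\langle h,\varphi_k\rangle$ for needlets. By (4), $h$ is the sum of its needlet expansion over the dictionary. Hence the numbers $\beta_k=\langle f,\varphi_k\rangle$ satisfy
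$$\beta=(I+\Gamma)\lambda. \tag{6}$$

Let $\hat\beta_k$ be estimates of $\beta_k$. Take positive thresholds with $\eta_j\le\eta_{j+1}\le D\eta_j$, where $D\ge3$. Write $\eta(k)=\eta_j$ when $\varphi_k$ has level $j$, and set
$$\Omega=\{|\hat\beta_k-\beta_k|\le\eta(k)/2\text{ for all }k\}.$$

**Definition 1.** Let $\hat\lambda$ minimize the convex function
$$\mu\mapsto\mu^T(I+\Gamma)\mu-2\mu^T\hat\beta+2\sum_k\eta(k)|\mu_k|. \tag{7}$$
The estimates $\hat g$ and $\hat h$ are the harmonic and needlet parts of $\sum_k\hat\lambda_k\varphi_k$.

This is the criterion of [21] with the Gram matrix of the needlets replaced by the identity. The replacement is the "balanced" device from frame-based image restoration, see Cai, Chan and Shen [4].

In model (1), the thresholds can be chosen as follows. Suppose that $f\le F$ and that the operator $\mathcal Kg=f_\varepsilon*g$ has an inverse on $\mathcal H_l$ of norm at most $A(1+l)^\nu$, with $\nu\ge0$. As in [21], take $\hat\beta_k=N^{-1}\sum_i((\mathcal K^*)^{-1}\varphi_k)(Z_i)$. With $\sigma_j=A2^{(j+1)\nu}$, the summands at level $j$ have variance at most $F\sigma_j^2$ and modulus at most $2^J\sigma_j$. If $\gamma>1$ and $4^J\gamma\log K\le N$, Bernstein's inequality gives $\mathbb P(\Omega^c)\le2K^{1-\gamma}$ for
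$$\eta_j=2(1+\sqrt{2F})\,\sigma_j\sqrt{\gamma\log K/N}.$$

## 3. Coherence and oracle properties of the dictionary

### 3.1. Sharp bounds for restricted correlations

Let $\rho_j(a,b)$ be the largest norm of a submatrix of $(\langle e_{lm},\psi_{j\zeta}\rangle)_{(l,m),\zeta}$ with at most $a$ rows and $b$ columns. Thus $\rho_j^2(a,b)$ is the largest share of its energy that a combination of $a$ basis elements can place on $b$ needlets of level $j$. Put
$$p(b)=\min\{1,b^{2/3}/L\}.$$

**Theorem 1.** *The following hold for all large $j$, uniformly in the integers $a,b\ge1$.*

*(i) For the classical basis,*
$$\rho_j^2(a,b)\asymp\min\Big\{1,\ a\max\Big(\frac{b^{1/2}}L,\frac b{L^{3/2}}\Big)\Big\}.$$

*(ii) For every eigenbasis,*
$$\min\{1,ap(b)/L\}\lesssim\rho_j^2(a,b)\lesssim\min\{1,ap(b)\}.$$

*(iii) For almost every Haar basis, whenever $z=ap(b)/L\le1$,*
$$\rho_j(a,b)\lesssim\sqrt{z(1+\log(1/z))}+(\log L)^{5/4}\Big(\frac{L+b}{L^2}\Big)^{1/4}.$$

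For $0<\delta<1/2$, let $s_j^*(\delta)$ be the largest integer $s$ with $\rho_j(s,s)\le\delta$. An eigenbasis has *exponent* $\kappa$ if $s_j^*(\delta)\asymp L^\kappa$ as $j\to\infty$, for each such $\delta$. Here the constants may depend on $\delta$.

**Theorem 2.**

*(i) Every eigenbasis satisfies $L^{3/5}\lesssim s_j^*(\delta)\lesssim L^{6/5}$ for large $j$.*

*(ii) The classical basis has exponent $2/3$.*

*(iii) Almost every Haar basis has exponent $6/5$.*

*(iv) For each $\kappa\in[3/5,6/5)$ there is an eigenbasis $e^\kappa$ with exponent $\kappa$.*

For comparison, the classical basis has coherence $\rho_j(1,1)\asymp L^{-1/2}$, so the bound $\rho_j(s,s)\le s\rho_j(1,1)$ stops at $L^{1/2}$. For any basis, the entries with $l\in I_j$ have mean square of order $L^{-2}$. Some $s\times s$ submatrix therefore has Hilbert–Schmidt norm $\gtrsim s/L$, and neither coherence nor Hilbert–Schmidt bounds can give (iii).

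The obstructions are geometric. In the classical basis, about $L^{2/3}$ zonal harmonics combine into a polar cap covered by about $L^{2/3}$ needlets. In any basis, about $L^{1/5}$ whole eigenspaces combine into a tube of length $L^{-1/5}$ and width $L^{-3/5}$, covered by about $L^{6/5}$ needlets. This tube is a version of Knapp's example from Fourier restriction theory.

The upper bounds in Theorem 1(i) and (ii) combine (2) and (3) with arguments of the kind used in [12,13]. For (iii), related results are known for Haar matrices [18] and for random block diagonal matrices [10]. A direct union bound over needlet supports would lose a logarithm in the threshold. We avoid this loss by grouping degrees according to their energy and bounding the entropy of each group.

### 3.2. An oracle inequality and its exact range

Let $\Theta_\kappa(T)$ be the set of decompositions of densities such that
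$$\sum_{k\text{ of level }j}\min\{1,\lambda_k^2/\eta_j^2\}\le T2^{j\kappa},\qquad j_0-1\le j\le J.$$
This is an approximate form of sparsity in levels [2]. It holds in particular if level $j$ has at most $T2^{j\kappa}$ nonzero coefficients. Our benchmark is the ideal risk of Donoho and Johnstone [7],
$$\mathcal R(g,h)=\sum_k\min\{\lambda_k^2,\eta(k)^2\}.$$

**Theorem 3.** *Let $e$ have exponent $\kappa$, or let $e$ be arbitrary and $\kappa=3/5$. There are $c>0$ and $j_*$, depending only on $e$ and $D$, with the following property. If $j_0\ge j_*$ and $f$ has a decomposition $(g,h)\in\Theta_\kappa(c)$, then on $\Omega$ the minimizer of (7) exists, is unique, and satisfies*
$$\|\hat g-g\|^2+\|\hat h-h\|^2\le36\,\mathcal R(g,h)+\sum_{l\ge2^{J+1}}\|\Pi_lf\|^2.$$

Up to the constant, this is the bound that thresholding would give if $g$ and $h$ were observed separately with the same coefficient errors. The next result shows that the constant $c$ cannot be replaced by an arbitrarily large one.

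**Theorem 4.** *Let $(e,\kappa)$ be as in Theorem 2(ii) or (iv), or let $e$ be arbitrary and $\kappa=6/5$. There are $T_0$ and $j_*$ such that the following holds for $T\ge T_0$, $j_0\ge j_*$ and $J\ge j_0+2$. For every $n\ge1$, every $N$ and every estimate $\tilde h$,*
$$\sup_{(g,h)\in\Theta_\kappa(T)}\mathbb P\big(\|\tilde h-h\|^2\ge c_{n,D}\,T^n\,\mathcal R(g,h)\big)\ge\tfrac12,$$
*where $c_{n,D}>0$. The supremum may be restricted to decompositions of the uniform density.*

For the uniform density, the truncation term in Theorem 3 vanishes. The best ratio of error to ideal risk is thus bounded for small $T$ and grows faster than any power of $T$ for large $T$. This obstruction concerns the two components and gives no lower bound for estimating their sum. Note also that changing the eigenbasis changes which functions $g$ are sparse.

## Appendix

Throughout, $o$ denotes the north pole. A vector is $b$-sparse if it has at most $b$ nonzero coordinates.

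### A.1. Proof of Proposition 1

Let $P=\sum_l\chi(8l/L)\Pi_l(\cdot,o)$ and $v_\zeta=\sqrt{\omega_{j\zeta}}P(\zeta)$. The degrees of $P$ lie below $L/4$, so exactness of the cubature gives $\Psi_jv=0$ and $\|v\|=\|P\|\asymp L$.

After normalizing the needlets, we obtain a linear relation among them whose coefficient vector $u$ has norm one. By (5), $|u_\zeta|\le C_n(1+Ld(\zeta,o))^{-n}$. Hence $\|u\|_{\ell_1}\lesssim1$, and the $\ell_1$ mass outside the $2s$ largest coordinates tends to zero as $s\to\infty$, uniformly in $j$. The same is therefore true of $\xi_{\min}(2s)$.

Now take the scalar product of the relation with the needlet having the largest coefficient. This gives $\|u\|_{\ell_\infty}\le\theta_{1,1}\|u\|_{\ell_1}$. Since $1\le\|u\|_{\ell_\infty}\|u\|_{\ell_1}$, we get $\theta_{s,2s}\ge\theta_{1,1}\gtrsim1$. ∎

### A.2. Proof of Theorem 1(i) and (ii)

Splitting a matrix into blocks gives, for positive integers $a,b,k,k'$,
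$$\rho_j^2(ka,k'b)\le kk'\rho_j^2(a,b). \tag{8}$$
Both upper bounds follow from (8), the inequality $\rho_j\le1$, and the next lemma.

**Lemma 1.** *Let $B\subset\mathcal X_j$ with $|B|\le b$, and let $g\in\mathcal H_l$ have norm one. Then $\|(\Psi_j^*g)_B\|^2\lesssim p(b)$. If $g$ belongs to the classical basis, then also $\|(\Psi_j^*g)_B\|^2\lesssim\max(b^{1/2}/L,\,b/L^{3/2})$.*

**Proof.** We may assume $l\in I_j$. Put $W(x)=\sum_{\zeta\in B}(1+Ld(x,\zeta))^{-3}$, so that $W\lesssim1$ and $\int W\lesssim b/L^2$. By (5) and the Cauchy–Schwarz inequality,
$$\|(\Psi_j^*g)_B\|^2\le\sum_{\zeta\in B}\|\psi_{j\zeta}\|_{\mathbb L_1}\int g^2|\psi_{j\zeta}|\lesssim\int g^2W.$$
Hölder's inequality and (2) bound this by $CL^{1/3}(b/L^2)^{2/3}=Cb^{2/3}/L$. The left side is also at most $1$, which proves the first claim.

In the first case of (3), $\int g^2W\lesssim b/L^{3/2}$. In the second, $\alpha\ge\sqrt3/2$, so $g^2\lesssim\big||x_3|-\alpha\big|^{-1/2}$. Under the surface measure, $x_3$ is uniformly distributed. Splitting the integral at $\big||x_3|-\alpha\big|=r$ gives
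$$\int g^2W\lesssim r^{1/2}+r^{-1/2}b/L^2,$$
and we take $r=b/L^2$. ∎

For the lower bounds we construct three kinds of wave packets.

**Lemma 2.** *There is $c_0>0$ such that, for large $j$ and $1\le t\le c_0L$, there are unit vectors $w$ of the following kinds, each with an associated number $b_t$:*

- *zonal: $\Pi_lw\in\mathbb RY^l_0$ for all $l$, and $b_t=(L/t)^2$;*
- *sectoral, provided $t\le\sqrt L$: $\Pi_lw\in\mathbb R\,\Re Y^l_l$ for all $l$, and $b_t=L^{3/2}/t$;*
- *tubular: $b_t=(L/t)^{3/2}$.*

*Each has degrees in $(3L/4,5L/4)$ and satisfies $\|\Psi_j^*w\|^2\ge1/2$. For each $R\ge1$ there is a set $B_R$ of at most $CR^2b_t$ needlets such that, for every $n$,*
$$\sum_{|l-L|>Rt}\|\Pi_lw\|^2+\sum_{\psi\notin B_R}\langle w,\psi\rangle^2\le C_nR^{-n}, \tag{9}$$
*where the second sum runs over needlets of all levels.*

**Proof.** Fix a smooth $\vartheta$ with values in $[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Since $\chi(1)=1$, there is $c_1\in(0,1/4]$ such that $\chi^2\ge1/2$ on $[1-c_1,1+c_1]$.

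*Reduction.* We claim that it suffices to find a unit vector $q$ of the required kind, and sets $E_R$, such that
$$\sum_{|l-L|>Rt}\|\Pi_lq\|^2+\int_{E_R^c}q^2\le C_nR^{-n} \tag{10}$$
and the $2R/L$-neighbourhood of $E_R$ has area $\lesssim R^2b_t/L^2$.

Indeed, let $U=\sum_l\vartheta((l-L)/(c_1L))\Pi_l$. If $c_0\le1/8$ is small enough, (10) gives $\|Uq\|\ge1/2$. Set $w=Uq/\|Uq\|$. The assertions about degrees are immediate, and (4) gives $\|\Psi_j^*w\|^2\ge1/2$.

Only needlets of levels $j-1$, $j$ and $j+1$ can correlate with $w$. Let $B_R$ consist of those centred within $R/L$ of $E_R$. Separation gives $|B_R|\lesssim R^2b_t$. The functions $U\psi$ are localized by (5), so the computation in Lemma 1 yields
$$\sum_{\psi\notin B_R}\langle q\mathbf 1_{E_R},U\psi\rangle^2\le C_n\int_{E_R}q^2(x)\sum_{d(x,\zeta)>R/L}(1+Ld(x,\zeta))^{-n-3}dx\le C_n'R^{-n},$$
where $\zeta$ runs over the nodes of the three levels. By (4), the corresponding sum for $q\mathbf 1_{E_R^c}$ is at most $\int_{E_R^c}q^2$. This proves the claim.

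We now construct $q$, up to normalization. Put $c(l)=\vartheta((l-L)/t)$, and write $x_1+ix_2=re^{i\phi}$ with $|\phi|\le\pi$.

*Zonal packets.* Take $q=\sum_lc(l)(2l+1)P_l(x_3)$, so that $\|q\|^2\asymp Lt$. By the Legendre recurrence, multiplication by $x_3-1$ replaces $c(l)$ with
$$\frac{c(l+1)-2c(l)+c(l-1)}2+\frac{c(l+1)-c(l-1)}{4l+2}.$$
Since $t\le L$, this operation multiplied by $t^2$ preserves bounds of the form $|c^{(k)}|\le C_kt^{-k}$, $k\ge0$, for functions supported in $[L/2,2L]$. It enlarges the support by one on each side. Iterating gives
$$\|(t^2(1-x_3))^nq\|\le C_n\|q\|$$
for $L\ge8n$, and this bound is trivial for $L<8n$. Thus (10) holds with $E_R$ the cap of radius $R/t$ about $o$. Its neighbourhood has area $\lesssim R^2/t^2$.

*Sectoral packets.* Take $q=\Re\sum_lc(l)r^le^{il\phi}$. Since $\int_{-1}^1(1-u^2)^ldu\asymp l^{-1/2}$, we have $\|q\|^2\asymp tL^{-1/2}$. The $n$th derivative of $l\mapsto c(l)r^l$ is bounded by
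$$C_nt^{-n}(1+L|\log r|)^nr^{L/2}\le C_n't^{-n}r^{L/4}.$$
Summation by parts and the inequality $r\le e^{-x_3^2/2}$ give
$$|q|\le C_n\,t\,(1+t|\phi|)^{-n}e^{-Lx_3^2/8}.$$
Thus (10) holds with $E_R=\{|\phi|\le R/t,\ |x_3|\le R/\sqrt L\}$. The $y$-neighbourhood of a geodesic arc of length $\ell$ has area $\lesssim(\ell+y)y$. Since $t\le\sqrt L$, the neighbourhood of $E_R$ has area $\lesssim R^2/(t\sqrt L)$.

*Tubular packets.* Put $u=t\phi$, $v=\sqrt{Lt}\,x_3$ and $q_0=e^{iL\phi}\vartheta(u)\vartheta(v)$. The Laplacian is $\Delta=\partial_{x_3}(1-x_3^2)\partial_{x_3}+(1-x_3^2)^{-1}\partial_\phi^2$, whence
$$\frac{e^{-iL\phi}(\Delta+L^2)e^{iL\phi}}{Lt}=\partial_v\Big(1-\frac{v^2}{Lt}\Big)\partial_v+\Big(1-\frac{v^2}{Lt}\Big)^{-1}\Big(\frac tL\partial_u^2+2i\partial_u-\frac{v^2}{t^2}\Big).$$
On $[-1,1]^2$, the coefficients on the right and all their derivatives are bounded uniformly in $L$ and $t$. The area element is $d\phi\,dx_3$, so $\|(\Delta+L^2)^nq_0\|\le C_n(Lt)^n\|q_0\|$.

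Let $q$ be whichever of $\Re q_0$ and $\Im q_0$ has the larger norm. Since $|l(l+1)-L^2|\ge L|l-L|$, (10) holds with $E_R$ the support of $q_0$. Its neighbourhood has area $\lesssim R^2/(t\sqrt{Lt})=R^2b_t/L^2$. ∎

Suppose that each $\Pi_lw$ is a combination of at most $k$ elements of $e$. Project $w$ on the degrees $|l-L|\le Rt$, where $R$ is a large constant. The result uses at most $3Rkt$ basis elements and has norm at most one. By (9), its level-$j$ coefficients on $B_R$ have norm at least $2^{-1/2}-2(C_1/R)^{1/2}\ge1/2$. Therefore
$$\rho_j(Ckt,Cb_t)\ge1/2. \tag{11}$$
By (8), it follows that $\rho_j^2(a,b)\gtrsim\min\{1,a/(kt)\}$ whenever $b_t\lesssim b$.

For (i), take $k=1$. Use a zonal packet with $t=L/\sqrt b$ if $b\le L$, and a sectoral packet with $t=L^{3/2}/b$ otherwise. For (ii), take $k=3L$ and a tubular packet with $t=L/b^{2/3}$. In each case, if $t$ falls outside $[1,c_0L]$, replace it by the nearest endpoint. Then $b_t\lesssim b$, and the lower bounds follow. ∎

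### A.3. Proof of Theorem 1(iii)

Besides Gaussian concentration, we use two standard facts.

- On a product of unit spheres, each of dimension at least $L+1$, a $\sigma$-Lipschitz function exceeds its mean by $x$ with probability at most $\exp(-Lx^2/(2\sigma^2))$. This is concentration under a Ricci curvature bound [16, Chapter 2].
- If $\mathcal N$ is a $\tau$-separated subset of a Euclidean space and $\mathcal G$ is a standard Gaussian vector, then $\tau\sqrt{\log|\mathcal N|}\lesssim\mathbb E\max_{h\in\mathcal N}\langle\mathcal G,h\rangle$. This is Sudakov's inequality [17, Chapter 3].

We may assume $a,b\lesssim L^2$. On $\bigoplus_{l\in I_j}\mathcal H_l$, let $Q(h)$ be the Euclidean norm of the $a$ coefficients of $h$ in the Haar basis that are largest in modulus. Then $Q$ is a norm, $Q(h)\le\|h\|$, and
$$\rho_j(a,b)=\sup_{v\in V}Q(\Psi_jv),\qquad V=\{v:\ v\text{ is }b\text{-sparse},\ \|v\|\le1\}.$$
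Define $\tau>0$ by $\tau^4=(L+b)L^{-2}\log L$. For $0<y\le1$, set
$$\mathcal A_y=\Big\{h=\Pi_\Lambda\Psi_jv:\ v\in V,\ \Lambda\subset I_j,\ |\Lambda|\le2/y,\ \max_l\|\Pi_lh\|^2\le y\Big\},$$
where $\Pi_\Lambda=\sum_{l\in\Lambda}\Pi_l$.

**Lemma 3.** *For every $q\ge2$, with probability at least $1-\exp(-\sqrt L)$,*
$$\sup_{h\in\mathcal A_y}Q(h)\le\sqrt q\,(ay/L)^{1/2-1/q}+C\tau.$$

**Proof.** We first bound the entropy of $\mathcal A_y$. For fixed $\Lambda$ with $|\Lambda|\le2/y$, put
$$X_\Lambda=\sup_{v\in V}\langle\mathcal G,\Pi_\Lambda\Psi_jv\rangle\le\sqrt b\,\max_\zeta|\langle\mathcal G,\Pi_\Lambda\psi_{j\zeta}\rangle|.$$
There are $O(L^2)$ nodes, and
$$\|\Pi_\Lambda\psi_{j\zeta}\|^2\le\omega_{j\zeta}\sum_{l\in\Lambda}\frac{2l+1}{4\pi}\lesssim\frac1{yL}.$$
Hence $\mathbb EX_\Lambda\lesssim\sqrt{b\log L/(yL)}$. Each $X_\Lambda$ is a $1$-Lipschitz function of $\mathcal G$, and there are at most $(2L)^{2/y}$ sets $\Lambda$. Gaussian concentration gives
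$$\mathbb E\max_\Lambda X_\Lambda\lesssim\sqrt{\frac{b\log L}{yL}}+\sqrt{\frac{\log L}y}\lesssim\tau^2\sqrt{L/y}.$$
By Sudakov's inequality, a maximal $\tau$-separated set $\mathcal N\subset\mathcal A_y$ satisfies
$$\log|\mathcal N|\le C'\tau^2L/y. \tag{12}$$
This set does not depend on the basis.

Now fix $h\in\mathcal A_y$ and put $h_l=\|\Pi_lh\|$. The coefficient vector $\mathbf c$ of $h$ has the law of $(h_lU_l)_{l\in I_j}$, where the $U_l$ are independent and uniform on $\mathbb S^{2l}$. Each coordinate of $U_l$ has $q$th absolute moment at most $(q/(2l+1))^{q/2}$. Since $\sum_lh_l^2\le1$,
$$\mathbb E\|\mathbf c\|_{\ell_q}^q\le q^{q/2}\sum_lh_l^2\Big(\frac{h_l^2}{2l+1}\Big)^{q/2-1}\le q^{q/2}(y/L)^{q/2-1}.$$
As $Q(h)\le a^{1/2-1/q}\|\mathbf c\|_{\ell_q}$, we get $\mathbb EQ(h)\le\sqrt q\,(ay/L)^{1/2-1/q}$.

Moreover, $Q(h)$ is a $\sqrt y$-Lipschitz function of $(U_l)$. It therefore exceeds its mean by $C''\tau$ with probability at most $\exp(-C''^2\tau^2L/(2y))$. Take $C''^2=2C'+2$. By (12), the probability that this happens for some $h\in\mathcal N$ is at most $\exp(-\tau^2L/y)\le\exp(-\sqrt L)$. Finally, every point of $\mathcal A_y$ is within $\tau$ of $\mathcal N$, and $Q$ is $1$-Lipschitz. ∎

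Let $v\in V$ and $h=\Psi_jv$. Then $\|h\|\le1$, and the dual form of Lemma 1 gives
$$\|\Pi_lh\|^2\le y_0:=\min\{1,Cp(b)\}.$$
Put $y_i=2^{-i}y_0$. For $0\le i<j$, let $\Lambda_i$ be the set of $l\in I_j$ with $y_i/2<\|\Pi_lh\|^2\le y_i$. Let $\Lambda_j$ contain the remaining degrees of $I_j$. Then $|\Lambda_i|\le2/y_i$ for all $i$; for $i=j$ this holds because $y_j\le1/L$. Thus $h=\sum_{i=0}^j\Pi_{\Lambda_i}h$ with $\Pi_{\Lambda_i}h\in\mathcal A_{y_i}$.

Apply Lemma 3 to each $y_i$, with $q=4(1+\log(1/z))$. Since $1/2-1/q\ge1/4$ and $z^{-1/q}\le2$,
$$\rho_j(a,b)\lesssim\sqrt q\sum_{i=0}^j(2^{-i}z)^{1/2-1/q}+(j+1)\tau\lesssim\sqrt{qz}+\tau\log L.$$
Summed over $a$, $b$ and $i$, the exceptional probability is $O(jL^4\exp(-\sqrt L))$. The Borel–Cantelli lemma completes the proof. ∎

### A.4. Proof of Theorem 2

The lower bounds on $s_j^*(\delta)$ in (i)–(iii) follow from Theorem 1 with $a=b=s$. In (iii), if $s\le cL^{6/5}$, then $z\le c^{5/3}$ and the second term of the bound tends to zero.

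The upper bounds follow from (11). For an arbitrary basis, use a tubular packet with $t=L^{1/5}$ and $k=3L$. For the classical basis, use a zonal packet with $t=L^{2/3}$ and $k=1$. With $\kappa=6/5$ and $\kappa=2/3$ respectively, these choices satisfy
$$kt\asymp b_t=L^\kappa. \tag{13}$$

For (iv), take at each large level $j$ a tubular packet $w$ with $t=L^{1-2\kappa/3}$, and put $k=\lceil L^{5\kappa/3-1}\rceil$. Then (13) holds. Packets of different levels have disjoint sets of degrees.

Draw a Haar basis $e$. Whenever $\Pi_lw\ne0$, let $m_l$ be the normalized sum of the first $k$ basis elements of $\mathcal H_l$. Set $q_l=\pm\Pi_lw/\|\Pi_lw\|$, with the sign chosen so that $\|m_l-q_l\|\ge\sqrt2$. Let $O_l$ be the reflection of $\mathcal H_l$ that exchanges $m_l$ and $q_l$. For all other degrees put $O_l=I$. Define $e^\kappa_{lm}=O_le_{lm}$. Each $\Pi_lw$ is $k$-sparse in $e^\kappa$, so (11) gives $s_j^*(\delta)\lesssim L^\kappa$.

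For the reverse inequality, concentration on the sphere and the Borel–Cantelli lemma give, almost surely for large $l$,
$$\max_m|\langle e_{lm},q_l\rangle|\lesssim\sqrt{(\log l)/l}\lesssim k^{-1/2}.$$
The last step uses $\kappa<6/5$. If $g_l\in\mathcal H_l$ is $a_l$-sparse in $e$, it follows that
$$\|O_lg_l-g_l\|\le\sqrt2\,|\langle g_l,m_l-q_l\rangle|\lesssim\sqrt{a_l/k}\,\|g_l\|.$$
The values of $k$ attached to degrees in $I_j$ are comparable. Apply Lemma 1 to each difference $O_lg_l-g_l$ and sum over $l\in I_j$ by the Cauchy–Schwarz inequality. With superscripts indicating the basis, we obtain
$$\rho_j^{e^\kappa}(s,s)\le\rho_j^e(s,s)+C\sqrt{sp(s)/k}.$$
For $s\le cL^\kappa$, the first term tends to zero by Theorem 1(iii), and the second is at most $Cc^{5/6}$. ∎

### A.5. Proof of Theorem 3

Let $\mathcal S$ denote coordinatewise soft thresholding at $\eta(k)$. By convexity, the minimizers of (7) are the fixed points of $\Phi(\mu)=\mathcal S(\hat\beta-\Gamma\mu)$. By (6),
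$$\Phi(\mu)=\mathcal S\big(\lambda+(\hat\beta-\beta)-\Gamma(\mu-\lambda)\big).$$
We work on $\Omega$. Put $r_k=\min\{|\lambda_k|,\eta(k)\}$ and
$$S(\mu)=\{k:\ |\lambda_k|\ge\eta(k)/4\ \text{ or }\ |(\Gamma(\mu-\lambda))_k|\ge\eta(k)/4\}.$$
Outside $S(\mu)$, the argument of $\mathcal S$ has modulus strictly below $\eta(k)$, so $\Phi(\mu)$ vanishes there. Also, $\mathcal S$ is $1$-Lipschitz in each coordinate, and $|\mathcal S(\lambda+\hat\beta-\beta)_k-\lambda_k|\le3r_k/2$. Hence
$$|\Phi(\mu)_k-\lambda_k|\le\tfrac32r_k+|(\Gamma(\mu-\lambda))_k|\,\mathbf 1_{S(\mu)}(k). \tag{14}$$
The rows and columns of $\Gamma$ at levels below $j_0-1$ vanish. Those coordinates are estimated separately, with error at most $3r_k/2$, and we discard them.

Set
$$D_1=\sqrt{3D^3},\qquad M=\lceil16+144D_1^4\rceil,\qquad\epsilon=\frac1{3D_1+1},\qquad\delta=\frac\epsilon{6M}.$$
Choose $c$ and $j_*$ so that $s_j:=\lceil c2^{j\kappa}\rceil\le s_j^*(\delta)$ for $j\ge j_*$.

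Let $S$ and $S'$ each have at most $2Ms_j$ indices at every level $j$. We claim that
$$\|\Gamma_{S,S'}\|\le\epsilon\le1/2. \tag{15}$$
It suffices to bound each of the two harmonic–needlet blocks. Needlets of level $j$ correlate only with harmonics of levels $j-1$ and $j$. By (8), they contribute a submatrix of norm at most $\rho_j(4Ms_j,2Ms_j)\le\sqrt8M\delta$. Submatrices whose indices $j$ have the same parity use disjoint rows and columns. The total norm is thus at most $2\sqrt8M\delta\le\epsilon$.

Write $\mu_{[j]}$ for the part of $\mu$ at level $j$, and put $m_j=\sqrt{s_j}\,\eta_j$. By hypothesis, $\|r_{[j]}\|\le m_j$. Since $s_j\le s_{j+1}\le3s_j$, we have $\sum_{|i-j|\le1}m_i^2\le D_1^2m_j^2$. Consider the closed set
$$\mathcal C=\{\mu:\ \mu_{[j]}\text{ is }Ms_j\text{-sparse and }\|(\mu-\lambda)_{[j]}\|\le3D_1m_j\text{ for all }j\}.$$
It contains the vector $\lambda'$ defined by $\lambda'_k=\lambda_k\mathbf 1\{|\lambda_k|>\eta(k)\}$, which satisfies $|\lambda_k-\lambda'_k|\le r_k$.

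Let $\mu\in\mathcal C$. The matrix $\Gamma$ has norm at most one and connects only equal or adjacent levels, so $\|(\Gamma(\mu-\lambda))_{[j]}\|\le3D_1^2m_j$. By Chebyshev's inequality, $S(\mu)$ has at most $16s_j+144D_1^4s_j\le Ms_j$ indices at level $j$. Now write $\mu-\lambda=(\lambda'-\lambda)+(\mu-\lambda')$ in (14), and apply (15) to the second term. This gives
$$\|(\Phi(\mu)-\lambda)_{[j]}\|\le\big(\tfrac32+D_1+\epsilon(3D_1+1)D_1\big)m_j\le3D_1m_j.$$
Thus $\Phi$ maps $\mathcal C$ into itself.

For $\mu,\mu'\in\mathcal C$, the vector $\Phi(\mu)-\Phi(\mu')$ is supported in $S(\mu)\cup S(\mu')$. By (15), its norm is at most $\|\mu-\mu'\|/2$. So $\Phi$ has a fixed point $\hat\lambda\in\mathcal C$. The same splitting in (14), now over all levels at once, yields
$$\|\hat\lambda-\lambda\|\le\tfrac32\|r\|+\|\lambda'-\lambda\|+\tfrac12\|\hat\lambda-\lambda'\|\le3\|r\|+\tfrac12\|\hat\lambda-\lambda\|.$$
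Hence $\|\hat\lambda-\lambda\|^2\le36\|r\|^2$. The stated inequality follows from orthonormality of the harmonics and (4).

Finally, let $\mu$ be another minimizer. Strict convexity of the squared norm gives $(I+\Gamma)(\mu-\hat\lambda)=0$. The common residual $\hat\beta-(I+\Gamma)\hat\lambda$ has modulus strictly below $\eta(k)$ outside $S(\hat\lambda)$. The optimality conditions therefore force $\mu$ to be supported in $S(\hat\lambda)$, and (15) gives $\mu=\hat\lambda$. ∎

### A.6. Proof of Theorem 4

Take $j=j_0+1$, and let $w$ be the packet used for the pair $(e,\kappa)$ in A.4. For $H>0$, consider two decompositions of the uniform density:
$$\Big(\frac1{4\pi},\,0\Big)\qquad\text{and}\qquad\Big(\frac1{4\pi}-Hw,\ Hw\Big).$$
Apart from the constant, the coefficients $\lambda$ of the second lie at levels $j-1$, $j$ and $j+1$. Let $R\ge1$. By (9) and (13), after removing at most $CR^2L^\kappa$ of them, the rest have total square at most $C_nH^2R^{-2n}$. Summing over these three levels gives
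$$\sum_k\min\{1,\lambda_k^2/\eta(k)^2\}\le CR^2L^\kappa+C_nD^2H^2R^{-2n}/\eta_j^2.$$

For $T\ge T_0:=\max(1,6C)$, choose $R\ge1$ and $H$ so that both terms on the right equal $TL^\kappa/6$. Since $2^\kappa<3$, both decompositions belong to $\Theta_\kappa(T)$. Their ideal risks are at most
$$\eta_0^2+D^2TL^\kappa\eta_j^2/3\le D^2TL^\kappa\eta_j^2,$$
whereas
$$H^2=\frac{(T/(6C))^n}{6C_nD^2}\,TL^\kappa\eta_j^2.$$

The data have the same law under both decompositions. Any value of $\tilde h$ is at distance at least $H/2$ from $0$ or from $Hw$. For one of the two decompositions, the event $\|\tilde h-h\|^2\ge H^2/4$ therefore has probability at least $1/2$. ∎
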